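\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage{cite}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\proj}{Pr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\title{Linear convergence and smoothed complexity of the alternating direction method of multipliers for the distance
between the boundaries of ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We analyse Dolgopolik's alternating direction method of multipliers (ADMM) for the nonconvex problem of computing the
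distance between the boundaries of two ellipsoids in $\R^d$. Its linear convergence to a KKT point was known under a
hypothesis that amounts to a geometric decrease of the residuals. We remove all hypotheses on the iterates. For any
nondecreasing penalty parameters $\tau_n$ that pass an explicit threshold the whole sequence converges, and the limit is
a KKT point if $\sum 1/\tau_n = \infty$. This covers the heuristic penalty rule whose analysis was left open, and the
threshold is sharp. For bounded penalties the convergence is linear, with an explicit ratio, unless the difference of the
centres lies on a hypersurface of degree $O(d^2)$. After a small random shift of one centre, with high probability the
accuracy $\varepsilon$ is reached from every feasible starting point in a polynomial multiple of $\log(1/\varepsilon)$
iterations. Without the shift, $\varepsilon^{-\Omega(d^2)}$ iterations may be needed to come within $\varepsilon$ of a KKT
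point.
\end{abstract}

\section{Introduction}

The alternating direction method of multipliers (ADMM) is a standard tool of convex optimisation \cite{Boyd}, and it is
widely used for nonconvex problems as well \cite{LiPong,Hong,WangYinZeng,ThemelisPatrinos}. Dolgopolik \cite{Dolgopolik}
applied it to the distance between the boundaries of two ellipsoids in $\R^d$. This nonconvex problem has been studied
algebraically \cite{UteshevYashina}, and the technique of \cite{Iwata} solves it globally in $O(d^6)$ operations. In the
experiments of \cite{Dolgopolik} the ADMM was the fastest of the tested methods in all but the smallest dimensions.

The main theoretical result on this method is \cite[Theorem~2]{Dolgopolik}. There the penalty parameter is increased
whenever one of the residuals fails to decrease by a factor $\eta < 1$. The theorem says that \emph{if this happens only
finitely many times}, then the iterates converge to a KKT point at the rate $O(\eta^n)$. Thus the geometric decrease of
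the residuals is a part of the hypothesis. For unbounded penalties \cite[Proposition~1]{Dolgopolik} describes the limit
points under the assumption that the multipliers are bounded. The computations used another, heuristic, penalty rule,
and its analysis was posed as an open problem.

The general theory gives a partial answer. With a sufficiently large fixed penalty the ADMM converges on semialgebraic
problems of this type \cite{LiPong,WangYinZeng}. Themelis and Patrinos \cite{ThemelisPatrinos}, whose work is the closest
to our Section~\ref{sect:Convergence}, found tight ranges for a fixed penalty and gave an adaptive version based on
backtracking. The adaptive proximal method of \cite{Maia} requires a convex nonsmooth term. The nonasymptotic estimates
in this theory are of order $\varepsilon^{-2}$ for an $\varepsilon$-KKT point. Asymptotic rates follow from the
\L ojasiewicz inequality \cite{AttouchBolte}, whose exponent is known for a quadratic function on one sphere or one quadric
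\cite{Gao,Quadric}. Semialgebraic problems also become nondegenerate after a generic linear perturbation
\cite{DIL}, but this qualitative fact gives no control of the ratio of convergence or of the time when the linear phase
begins. We know of no bound of the form $\mathrm{poly} \cdot \log(1/\varepsilon)$ for the ADMM on the present problem.

Our goal is to obtain linear convergence to a KKT point from conditions on the data alone, and with explicit constants.
First we prove convergence for arbitrary nondecreasing penalties that pass the threshold $L = \| Q_1^{-1} + Q_2^{-1} \|$,
where $Q_i$ are the matrices of the ellipsoids (Theorem~\ref{th:Convergence}). We deduce the convergence of the heuristic
rule (Theorem~\ref{th:Heuristic}) and show that the threshold is sharp.

Our main result is Theorem~\ref{th:Main}. We introduce an explicit null set $\Sigma \subset \R^d$ of exceptional
relative positions of the ellipsoids. If the difference of the centres lies at a distance $\varrho > 0$ from $\Sigma$,
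then the method converges linearly. Moreover, for fixed shapes and a fixed bound on the penalties, the KKT residual
exceeds $\varepsilon$ on at most $O(d^2 \varrho^{-2} \log(1/\varepsilon))$ iterations of the entire run. We prove that
$\Sigma$ lies on a hypersurface of degree at most $26 d^2$, which yields polynomial smoothed complexity in the spirit of
Spielman and Teng \cite{SpielmanTeng} (Corollary~\ref{cor:Smoothed}). The idea of estimating a condition number through
the volume of a tube around the ill-posed instances is taken from \cite{Demmel,BCL}. The role of focal points for
distance functions is classical \cite[\S 6]{Milnor}; see \cite{Breiding} for the corresponding local condition numbers.

Section~\ref{sect:Convergence} deals with convergence and penalty rules, and Section~\ref{sect:Regular} contains the main
theorem. In Section~\ref{sect:Degenerate} we show that the exceptional set cannot be ignored. The example constructed
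there also refutes the suggestion in \cite[Section~3.4]{Dolgopolik} that the problem always has only two local minimisers.

\section{The distance between the boundaries of ellipsoids: convergence}
\label{sect:Convergence}

Let $d \ge 2$ and $\mathcal{E}_i = \{ x \in \R^d \mid \langle x - z_i, Q_i (x - z_i) \rangle \le 1 \}$,
$i \in \{1, 2\}$, where the matrices $Q_i$ are symmetric and positive definite. Put $S_i = Q_i^{1/2}$. We consider the
problem
\begin{equation} \label{prob:Main}
  \min_{(x, y)} \: \frac12 \| x_1 - x_2 \|^2 \quad \text{s.t.} \quad
  S_i (x_i - z_i) = y_i, \quad \| y_i \| = 1, \quad i \in \{1, 2\}.
\end{equation}
Denote $A_i = S_i^{-1}$ and $z = z_1 - z_2$. In the variables $w_i = S_i(x_i - z_i)$ the objective is
\[
  f(w) = \frac12 \| A_2 w_2 - A_1 w_1 - z \|^2,
\]
and one has to minimise it over the product $M \subset \R^{2d}$ of two unit spheres. We write $\grad f(y)$ for the
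projection of $\nabla f(y)$ onto the tangent space of $M$ at $y$, and $\mathcal{C}$ for the set of zeros of $\grad f$. A
triple $(w, y, \lambda)$ is a KKT point if and only if $w = y \in \mathcal{C}$ and $\lambda = \nabla f(y)$.

Let $a$ and $b$ be the smallest and the largest of all semi-axes of the two ellipsoids, let $H = \nabla^2 f$, and put
\[
  \chi = b / a, \qquad D = \| z \| + 2b, \qquad L = \| H \| = \| Q_1^{-1} + Q_2^{-1} \| \in [b^2, 2 b^2].
\]
On $M$ one has $f \le D^2/2$ and $\| \nabla f \| \le \sqrt2\, b D$. For a symmetric matrix $T$ we write
$T[x] = \langle x, T x \rangle$.

\subsection{The alternating direction method of multipliers}

In our variables the iteration of \cite[Algorithm~3]{Dolgopolik}, started at $y^0, \lambda^0 \in \R^{2d}$, is
\begin{equation} \label{eq:ADMM}
\begin{split}
  w^{n+1} &= \argmin_w \Big\{ f(w) - \langle \lambda^n, w \rangle + \frac{\tau_n}{2} \| w - y^n \|^2 \Big\}, \\
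  y^{n+1} &\in \proj_M(v^n), \quad v^n = w^{n+1} - \lambda^n / \tau_n, \\
  \lambda^{n+1} &= \lambda^n - \tau_n r^{n+1}, \quad r^{n+1} = w^{n+1} - y^{n+1}.
\end{split}
\end{equation}
If the projection is not unique, any one may be taken. Throughout the paper the sequence $\{ \tau_n \}$ is positive and
nondecreasing, it may depend on the iterates in any way, and $\overline{\tau} = \sup_n \tau_n$. We let the method run
without a stopping test. Denote
\[
  g^n = \nabla f(y^n) - \lambda^n, \quad G_n = \big( \| g^n \|^2 + \| g^{n+1} \|^2 \big)^{1/2}, \quad
  P_n = H (\tau_n I + H)^{-1}, \quad W_n = \tau_n I - H.
\]
The optimality condition $\nabla f(w^{n+1}) = \lambda^n - \tau_n (w^{n+1} - y^n)$ gives
\begin{equation} \label{eq:Identities}
  w^{n+1} = y^n - (\tau_n I + H)^{-1} g^n, \qquad
  \tau_n (y^n - v^n) = \nabla f(w^{n+1}) = \nabla f(y^n) - P_n g^n.
\end{equation}
The last line of \eqref{eq:ADMM} says that $\lambda^{n+1} = \tau_n (y^{n+1} - v^n)$. Hence
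\begin{equation} \label{eq:Identities2}
  \lambda_i^{n+1} = \tau_n (1 - \| v_i^n \|) y_i^{n+1}, \qquad W_n (y^{n+1} - y^n) = P_n g^n - g^{n+1}.
\end{equation}
In particular, for $n \ge 1$ the vector $\lambda^n$ is normal to $M$ at $y^n$, so that
$\| \grad f(y^n) \| \le \| g^n \|$.

We use $G_n$ as the KKT residual. It controls the stopping test of \cite[Algorithm~3]{Dolgopolik}. Indeed, the
quantity checked there after step $n$ equals $\tau_n \| \diag(S_1, S_2)(y^{n+1} - y^n) \| + \| r^{n+1} \|$. By
\eqref{eq:Identities} and \eqref{eq:Identities2} it is at most $(4/a + 5/\tau_0) G_n$ when $\tau_0 \ge 2L$.

\subsection{Analysis of the method}

The boundedness of the multipliers, assumed in \cite[Proposition~1]{Dolgopolik}, always holds.

\begin{lemma} \label{lem:Multipliers}
The number $\Lambda = \sup_n \| \lambda^n \|$ is finite. If $y^0 \in M$, $\| \lambda^0 \| \le 3bD$, and $\tau_0 \ge 2L$,
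then $\Lambda \le 3bD$.
\end{lemma}

\begin{proof}
Let $y^n \in M$, which is true for all $n \ge 1$. Then $\| y^{n+1} - v^n \| \le \| y^n - v^n \|$, and by
\eqref{eq:Identities}
\begin{equation} \label{eq:MultiplierStep}
  \| \lambda^{n+1} \| \le \tau_n \| y^n - v^n \| = \| (I - P_n) \nabla f(y^n) + P_n \lambda^n \|
  \le \sqrt2\, bD + \frac{L}{\tau_0 + L} \| \lambda^n \|.
\end{equation}
Both statements follow by induction.
\end{proof}

When $\tau_{n-1} > L$, define
\[
  E_n = f(y^n) + \frac14 W_{n-1}^{-1}[g^n].
\]
This is a variant of the Douglas--Rachford envelope \cite{ThemelisPatrinos}, written so that an increase of the penalty
can only decrease it. For $n = 0$ one may take any $\tau_{-1} \in (L, \tau_0]$.

\begin{lemma} \label{lem:Descent}
If $y^n \in M$ and $\tau_{n-1} > L$, then
\[
  E_n - E_{n+1} \ge \frac18 \Big( W_{n-1}^{-1}[g^n] + W_n^{-1}[g^{n+1}] \Big) \ge \frac{G_n^2}{8 \tau_n}, \qquad
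  \| y^{n+1} - y^n \| \le \frac{2 G_n}{\tau_n - L}.
\]
\end{lemma}

\begin{proof}
Put $e = y^{n+1} - y^n$. By \eqref{eq:Identities} the inequality $\| y^{n+1} - v^n \| \le \| y^n - v^n \|$ means that
$\langle \nabla f(y^n) - P_n g^n, e \rangle + \tau_n \| e \|^2 / 2 \le 0$. Since $f$ is quadratic, with the use of
\eqref{eq:Identities2} we get
\[
  f(y^{n+1}) - f(y^n) \le \langle P_n g^n, e \rangle - \frac12 W_n[e]
  = \frac12 W_n^{-1}[P_n g^n] - \frac12 W_n^{-1}[g^{n+1}].
\]
All matrices here are functions of $H$, $\| P_n \| \le 1/2$, and $\tau_n \ge \tau_{n-1}$. Therefore
$W_n^{-1}[P_n g^n] \le W_{n-1}^{-1}[g^n] / 4$, which gives the first statement. The second one follows from
\eqref{eq:Identities2}.
\end{proof}

\begin{theorem} \label{th:Convergence}
Let $L < \overline{\tau} \le +\infty$. Then for any starting point the sequence $\{ (w^n, y^n, \lambda^n) \}$ converges
to a triple $(y^*, y^*, \lambda^*)$ with $y^* \in M$. If $\sum_n 1/\tau_n = +\infty$, this triple is a KKT point of
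problem \eqref{prob:Main}.
\end{theorem}

\begin{proof}
We use the standard \L ojasiewicz argument \cite{AttouchBolte}. By Lemma~\ref{lem:Descent} the sequence $E_n \ge 0$
eventually decreases to some $E_*$, and $W_{n-1}^{-1}[g^n] \to 0$. Hence $f(y^n) \to E_*$. As $f$ is analytic and $M$ is
a compact analytic manifold, the \L ojasiewicz inequality \cite{Lojasiewicz} gives $\theta \in [1/2, 1)$ and $C > 0$ such
that $|f(y) - E_*|^{\theta} \le C \| \grad f(y) \|$ for all $y \in M$ with $f(y)$ close to $E_*$. The vectors $g^n$ are
bounded by Lemma~\ref{lem:Multipliers}, so $(E_n - E_*)^{\theta} \le C' G_n$ for large $n$. If $E_n = E_*$ for some large
$n$, then $G_j = 0$ for $j \ge n$. Otherwise, by concavity,
\[
  (E_n - E_*)^{1 - \theta} - (E_{n+1} - E_*)^{1 - \theta}
  \ge (1 - \theta) \frac{E_n - E_{n+1}}{(E_n - E_*)^{\theta}} \ge \frac{1 - \theta}{8 C'} \cdot \frac{G_n}{\tau_n}.
\]
In both cases $\sum_n G_n / \tau_n < +\infty$. By Lemma~\ref{lem:Descent} the sequence $y^n$ has a limit $y^*$, and
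$w^n \to y^*$ by \eqref{eq:Identities}.

If $\overline{\tau} < +\infty$, then $g^n \to 0$, whence $\lambda^n \to \nabla f(y^*)$ and $y^* \in \mathcal{C}$. If
$\tau_n \to +\infty$, then
\[
  \lambda_i^{n+1} = \tau_n \big( 1 - \| y_i^n - \nabla_i f(w^{n+1}) / \tau_n \| \big) y_i^{n+1}
  \to \langle \nabla_i f(y^*), y_i^* \rangle y_i^*,
\]
that is, $g^n \to \grad f(y^*)$. When $\sum_n 1/\tau_n = +\infty$, this limit must be zero.
\end{proof}

\begin{remark}
The divergence of the series cannot be dropped. Under the assumptions of the second part of
Lemma~\ref{lem:Multipliers}, inequality \eqref{eq:MultiplierStep} gives $\| y^{n+1} - y^n \| \le 6bD / \tau_n$. Take any
$y^0 \in M \setminus \mathcal{C}$ and any sequence with $\sum_n 1/\tau_n < +\infty$. After this sequence is multiplied by a
large constant, the limit $y^*$ is close to $y^0$ and is not critical.
\end{remark}

For small penalties we shall use the next lemma. It needs only one of the two kinds of inequalities assumed in
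\cite[Theorem~2]{Dolgopolik}.

\begin{lemma} \label{lem:SmallPenalty}
Suppose that $\tau_n = \tau$ and $\| r^{n+1} \| \le \eta \| r^n \|$ for all large $n$, where $\tau > 0$ and
$\eta \in (0, 1)$. Then the iterates converge R-linearly to a KKT point.
\end{lemma}

\begin{proof}
By \eqref{eq:ADMM} one has $\lambda^n = \lambda^* + O(\eta^n)$ for some $\lambda^*$. Then \eqref{eq:Identities} gives
$y^{n+1} = \tau (\tau I + H)^{-1} y^n + c + O(\eta^n)$ with a constant vector $c$. The matrix in this recursion is
symmetric with eigenvalues in $(0, 1]$. The components of $y^n$ corresponding to eigenvalues less than one converge
R-linearly. For the eigenvalue one, the component of $c$ vanishes because $y^n$ is bounded, so that component of $y^n$
converges R-linearly too. Finally, $w^{n+1} - y^n \to 0$, and $g^n \to 0$ by \eqref{eq:Identities}.
\end{proof}

\subsection{The heuristic rule for penalty updates}

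Fix $\beta > 1$, $\eta \in (0, 1)$, and $\varkappa > 0$. The heuristic rule of \cite{Dolgopolik}, which we call
\emph{rule} (H), sets $\tau_{n+1} = \beta \tau_n$ if $n \ge 1$ and
\[
  \| r_i^n \| \ge \varkappa, \quad \| r_i^{n+1} \| > \eta \| r_i^n \|, \quad i \in \{1, 2\},
\]
and $\tau_{n+1} = \tau_n$ otherwise. We only use the fact that an increase requires $\| r^n \| \ge \varkappa$, so it does
not matter whether the test is imposed for one or for both $i$. \emph{Rule} (H$'$) also multiplies the penalty by $\beta$
when $n \ge 1$, $\tau_n \le L$, and $\| r^{n+1} \| > \eta \| r^n \|$. For $\tau_0 > L$ the two rules coincide.

\begin{theorem} \label{th:Heuristic}
Under either rule $\overline{\tau} \le \max\{ \tau_0, \beta L, 2 \beta^2 \Lambda / \varkappa \}$, so the penalty is updated
finitely many times. For any starting point the iterates converge to a KKT point of problem \eqref{prob:Main} under rule
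{\rm (H)} with $\tau_0 > L$, and under rule {\rm (H$'$)} with any $\tau_0 > 0$.
\end{theorem}

\begin{proof}
If $\tau_{n+1} > \tau_n > L$, then
$\varkappa \le \| r^n \| = \| \lambda^n - \lambda^{n-1} \| / \tau_{n-1} \le 2 \Lambda / \tau_{n-1}$. Since
$\tau_{n+1} \le \beta^2 \tau_{n-1}$, the bound follows. If $\overline{\tau} > L$, apply Theorem~\ref{th:Convergence}. If
$\overline{\tau} \le L$ under rule (H$'$), apply Lemma~\ref{lem:SmallPenalty}.
\end{proof}

For rule (H) the threshold $L$ cannot be replaced by a smaller multiple of $L$, however small $\varkappa$ is.

\begin{proposition}
For any $\tau_0 > 0$, $\varkappa > 0$, and $\theta \in (0, 1)$ there exist two ellipses with $\tau_0 > \theta L$ and a
starting point such that rule {\rm (H)} never changes the penalty and the iterates form a cycle of length two.
\end{proposition}

\begin{proof}
For a small $\delta > 0$ define vectors in $\R^2$ by $\rho = (1 + \delta, \delta)$, $s = (-\delta^2, \delta)$,
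\[
  c_i = \sqrt{1 - s_i^2}, \quad p_i = (1 + \rho_i) s_i, \quad \widehat{s}_i = (1 - 2\rho_i) s_i, \quad
  q_i = (1 - \rho_i) c_i.
\]
The numbers $\langle p, \widehat{s} \rangle$ and $\langle q, c \rangle$ are positive. Put
$\alpha = \sqrt{\tau_0 / \langle p, \widehat{s} \rangle}\, p$ and $\gamma = \sqrt{\tau_0 / \langle q, c \rangle}\, q$. The
matrices $A_1 = -\diag(\alpha_1, \gamma_1)$ and $A_2 = \diag(\alpha_2, \gamma_2)$ are positive definite, and
$L = \max\{ \| \alpha \|^2, \| \gamma \|^2 \} \to \tau_0$ as $\delta \to 0$.

Take $z = 0$, $y_i^0 = (s_i, c_i)$, and $\lambda_i^0 = \tau_0 (1 - \rho_i) y_i^0$. At the point
$w_i = (\widehat{s}_i, c_i)$ one has $\nabla_i f(w) = \tau_0 (p_i, q_i) = \lambda_i^0 - \tau_0 (w_i - y_i^0)$, so
$w^1 = w$. Hence $v_i^0 = \rho_i (-s_i, c_i)$, $y_i^1 = (-s_i, c_i)$, and $\lambda_i^1 = \tau_0 (1 - \rho_i) y_i^1$. By
symmetry the next step returns to the starting point. Along this cycle $\| r^n \| = O(\delta) < \varkappa$.
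\end{proof}

\section{The rate of convergence: the regular case}
\label{sect:Regular}

In this section the matrices $Q_i$ are fixed, and $z = z_1 - z_2$ is regarded as a parameter.

\subsection{Exceptional positions of the ellipsoids}

For $u \ne 0$ put $h_i(u) = \| A_i u \|$ and $y_i(u) = A_i u / h_i(u)$. Then
\begin{equation} \label{eq:SupportDerivatives}
  \nabla h_i(u) = A_i y_i(u), \qquad \nabla^2 h_i(u) = \frac{1}{h_i(u)} A_i \big( I - y_i(u) y_i(u)^T \big) A_i.
\end{equation}
For signs $\sigma \in \{ -1, 1 \}^2$, a unit vector $u$, and $r \in \R$ define
\[
  h_{\sigma} = \sigma_2 h_2 - \sigma_1 h_1, \quad y^{\sigma}(u) = \big( \sigma_1 y_1(u), \sigma_2 y_2(u) \big), \quad
  \Phi_{\sigma}(u, r) = \nabla h_{\sigma}(u) - r u.
\]
If $y \in M$ and $A_2 y_2 - A_1 y_1 - z = r u$, then $\nabla f(y) = r (-A_1 u, A_2 u)$. Consequently, the critical points
with $f > 0$ are exactly the points $y^{\sigma}(u)$ such that $\Phi_{\sigma}(u, r) = z$ for some $r \ne 0$, and then
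$f = r^2/2$. The set of exceptional positions is the compact set
\[
  \Sigma = \Big\{ \Phi_{\sigma}(u, r) \Bigm| \sigma \in \{ -1, 1 \}^2, \ \| u \| = 1, \
  r \text{ is an eigenvalue of } \nabla^2 h_{\sigma}(u) \Big\}.
\]
Since $\nabla^2 h_{\sigma}(u) u = 0$, the value $r = 0$ is always allowed, and it gives the positions in which the
boundaries are tangent. The other eigenvalues give the focal points.

The derivative of $\Phi_{\sigma}$ is
\begin{equation} \label{eq:DPhi}
  (\dot{u}, \dot{r}) \mapsto \big( \nabla^2 h_{\sigma}(u) - r I \big) \dot{u} - \dot{r} u, \qquad \dot{u} \perp u,
\end{equation}
and the two terms are orthogonal. As $\Phi_{\sigma}(u, \cdot)$ is an isometric embedding of the real line,
\begin{equation} \label{eq:Gap}
  |r - r'| \ge \dist\big( \Phi_{\sigma}(u, r), \Sigma \big) \quad \text{for every eigenvalue $r'$ of }
  \nabla^2 h_{\sigma}(u).
\end{equation}

We need two algebraic facts. The first is the multihomogeneous B\'ezout theorem \cite{MorganSommese}: if $N + 2$
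polynomials on $\mathbb{C}^N \times \mathbb{C} \times \mathbb{C}$ have degrees at most $(e_j, e'_j, e''_j)$ in the three
groups of variables, then the number of their isolated common zeros does not exceed the coefficient of $st$ in
$\prod_j (e_j + e'_j s + e''_j t)$. The analogous statement holds for two groups. The second is that a linear image in
$\mathbb{C}^d$ of an irreducible affine variety of degree $e$ and dimension less than $d$ lies on a hypersurface of degree
at most $e$ \cite{Heintz}. Counts of critical points such as the one in the next proposition are well known
\cite{NieRanestad,UteshevYashina}.

\begin{proposition} \label{prop:Degree}
If $z \notin \Sigma$, then $f$ has at most $4d^2$ critical points on $M$ with $f > 0$. The set $\Sigma$ lies in the zero
set of a nonzero real polynomial of degree at most $26 d^2$.
\end{proposition}

\begin{proof}
Extend the inner product bilinearly and consider the complex solutions $(y, z, \mu_1, \mu_2)$ of the system
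\begin{equation} \label{eq:Lagrange}
  -A_1 x = \mu_1 y_1, \quad A_2 x = \mu_2 y_2, \quad \langle y_1, y_1 \rangle = \langle y_2, y_2 \rangle = 1,
  \quad \text{where } x = A_2 y_2 - A_1 y_1 - z.
\end{equation}
Near a real solution with $x \ne 0$ one can write $x = r u$ with $\langle u, u \rangle = 1$ and continue the functions
$h_i$ holomorphically. The system then becomes
\[
  y = y^{\sigma}(u), \quad z = \Phi_{\sigma}(u, r), \quad \mu_1 = -\sigma_1 r h_1(u), \quad \mu_2 = \sigma_2 r h_2(u).
\]
Thus the solutions locally form a complex manifold of dimension $d$ parametrised by $(u, r)$. If $z \notin \Sigma$, then
\eqref{eq:DPhi} is invertible, so every critical point with $f > 0$ is an isolated solution of \eqref{eq:Lagrange} with
$z$ fixed. Their number is at most the coefficient of $st$ in $4 (1 + s)^d (1 + t)^d$, which is $4d^2$.

Now let $z$ vary and add to \eqref{eq:Lagrange} the equation $J = 0$, where
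\[
  J = \det\Big( \mu_2 A_1 (I - y_1 y_1^T) A_1 + \mu_1 A_2 (I - y_2 y_2^T) A_2 - \mu_1 \mu_2 I \Big).
\]
The degree of $J$ in each $\mu_i$ is at most $d$. Its degree in $y$ is at most $4$, because a determinant is affine in a
rank one perturbation. By \eqref{eq:SupportDerivatives}, in the parameters above
$J = (\mu_1 \mu_2 / r)^d \det(\nabla^2 h_{\sigma}(u) - r I)$, and the zero set of this function has pure dimension
$d - 1$. Hence every point of $\Sigma$ with $r \ne 0$ is the $z$-coordinate of a point on a $(d-1)$-dimensional irreducible
component of the enlarged system.

On the solution set $\mu_1$ and $\mu_2$ are polynomials in $(y, z)$, so we may regard it as an algebraic set in the
$(y, z)$-space. Add $d - 1$ generic affine equations in $(y, z)$. Each component of dimension $d - 1$ and degree $e$ then
contributes $e$ isolated solutions. Treating $(y, z)$ as one group of variables, we see that the sum of these degrees is
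at most the coefficient of $st$ in $4 (1 + s)^d (1 + t)^d (4 + ds + dt)$, which is $24 d^2$.

The points of $\Sigma$ with $r = 0$ have the form $A_2 y_2 - A_1 y_1$, where $(y, \mu)$ is a real solution of
$S_1 y_1 = \mu S_2 y_2$, $\langle y_i, y_i \rangle = 1$. Near it the complex solutions are parametrised by $y_2$, so they
have dimension $d - 1$, and $\mu$ is a polynomial in $y$. The same count bounds the sum of the degrees by $4d$.

Thus $\Sigma$ lies in the zero set of a nonzero complex polynomial of degree at most $24 d^2 + 4d \le 26 d^2$. Its real
or its imaginary part is the required polynomial.
\end{proof}

\subsection{A global error bound}

From now on we use the notation
\[
  \varrho = \min\{ b, \dist(z, \Sigma) \}, \qquad V = f(\mathcal{C}) \cup \{ 0 \}.
\]
The following inequalities hold on the whole of $M$, and their constants do not depend on the dimension. To prove them,
we view an almost critical point as an exact critical point for a nearby value of $z$ and follow it as the parameter
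moves back.

\begin{proposition} \label{prop:ErrorBound}
If $z \notin \Sigma$, then for all $y \in M$
\[
  \dist(f(y), V) \le \frac{15 \chi^2}{\varrho^2} \| \grad f(y) \|^2, \qquad
  \dist(y, \mathcal{C}) \le \frac{23 \chi^2}{\varrho^2} \| \grad f(y) \|.
\]
\end{proposition}

\begin{proof}
We may assume that $f(y) > 0$. Write $A_2 y_2 - A_1 y_1 - z = r u$ with $r > 0$ and $\| u \| = 1$. Choose $\sigma$ so
that the angle $\varphi_i$ between $y_i$ and $\sigma_i y_i(u)$ is at most $\pi/2$. Then
\[
  \| \grad f(y) \| = r s, \quad \text{where } s^2 = \sum_{i=1}^2 h_i(u)^2 \sin^2 \varphi_i.
\]
Put $z' = \Phi_{\sigma}(u, r)$, so that $z - z' = A_2 (y_2 - \sigma_2 y_2(u)) - A_1 (y_1 - \sigma_1 y_1(u))$. Since
$h_i(u) \ge a$, $\| y_i - \sigma_i y_i(u) \| \le \sqrt2 \sin \varphi_i$, and $1 - \cos \varphi_i \le \sin^2 \varphi_i$,
\begin{equation} \label{eq:Shift}
  \| y - y^{\sigma}(u) \| \le \frac{\sqrt2\, s}{a}, \qquad \delta := \| z - z' \| \le 2 \chi s, \qquad
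  |\langle u, z - z' \rangle| \le \frac{s^2}{a}.
\end{equation}

\textit{Case 1: $s \le \varrho / (4\chi)$.} Then $\delta \le \varrho/2$, and the segment from $z'$ to $z$ stays at a
distance at least $\varrho/2$ from $\Sigma$. Its preimage under $\Phi_{\sigma}$ is compact, and by \eqref{eq:Gap} the
derivative \eqref{eq:DPhi} is invertible there. Hence there is a smooth path $(u(t), r(t))$, $t \in [0, 1]$, starting at
$(u, r)$, with $\Phi_{\sigma}(u(t), r(t)) = z' + t (z - z')$. By \eqref{eq:DPhi} and \eqref{eq:Gap},
\[
  r(t) \ge \frac{\varrho}{2}, \qquad \| \dot{u}(t) \| \le \frac{2\delta}{\varrho}, \qquad
  \dot{r}(t) = -\langle u(t), z - z' \rangle.
\]
The point $y^* = y^{\sigma}(u(1))$ is critical, and $f(y^*) = r(1)^2/2$. One has $r(1) \le r + \delta \le 2r$. Using
\eqref{eq:Shift} and $1/a \le \chi^2 / \varrho$, we get
\[
  |r(1) - r| \le |\langle u, z - z' \rangle| + \frac{\delta^2}{\varrho} \le \frac{5 \chi^2 s^2}{\varrho}, \qquad
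  |f(y) - f(y^*)| \le \frac{3r}{2} \cdot \frac{5 \chi^2 s^2}{\varrho} \le \frac{15 \chi^2}{\varrho^2} (rs)^2.
\]
The derivative of $y^{\sigma}$ on the unit sphere has norm at most $\sqrt2 \chi$. Therefore
\[
  \| y - y^* \| \le \frac{\sqrt2\, s}{a} + \frac{2 \sqrt2\, \chi \delta}{\varrho}
  \le \frac{5 \sqrt2\, \chi^2 s}{\varrho} \le \frac{15 \chi^2}{\varrho^2}\, rs.
\]

\textit{Case 2: $s > \varrho / (4\chi)$.} Then $f(y) = r^2/2 \le 8 \chi^2 (rs)^2 / \varrho^2$, and the first inequality
holds because $0 \in V$. If $r \ge \varrho/2$, then $rs \ge \varrho^2 / (8\chi)$, and the second inequality holds because
the diameter of $M$ is $2\sqrt2$.

Let $r < \varrho/2$. Note that $s$ is the norm of the gradient of $\sqrt{2f}$ on $M$. We have seen that Case~1 forces
$r \ge \varrho/2$, so this norm exceeds $\varrho / (4\chi)$ wherever $0 < \sqrt{2f} < \varrho/2$. The curve of steepest
descent from $y$ therefore reaches the set $\{ f = 0 \} \subset \mathcal{C}$, and its length is at most
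$4 \chi r / \varrho \le 16 \chi^2 rs / \varrho^2$.
\end{proof}

\begin{remark}
The power of $\varrho$ is optimal. Let $A_1 = I$, $A_2 = (1 + 2\varrho) I$, and $\| z \| = \varrho \to 0$. Then $\Sigma$
consists of the origin and the spheres of radii $2\varrho$ and $2 + 2\varrho$, and the small elements of $V$ are $0$,
$\varrho^2/2$, and $9\varrho^2/2$. For $y_1 \perp z$ and $y_2 = (y_1 + z)/\| y_1 + z \|$ one has $f(y) \sim 2\varrho^2$ and
$\| \grad f(y) \| \sim 2 \varrho^2$.
\end{remark}

\subsection{Linear convergence and smoothed complexity}

Let $N(\varepsilon)$ be the number of all indices $n \ge 1$ with $G_n \ge \varepsilon$. In particular, the residual falls
below $\varepsilon$ for some $n \le N(\varepsilon) + 1$. We call the initial data \emph{standard} if $y^0 \in M$,
$\| \lambda^0 \| \le 3bD$ (for example, $\lambda^0 = 0$), and $\tau_0 \ge 2L$.

\begin{theorem} \label{th:Main}
Let $z \notin \Sigma$ and $L < \overline{\tau} < +\infty$, and put $\mathcal{K} = \chi^2 \overline{\tau} / \varrho^2$.
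\begin{enumerate}
\item For any starting point the iterates converge to a KKT point $(y^*, y^*, \lambda^*)$ of problem \eqref{prob:Main},
and there exist $C > 0$ and $q \in (0, 1)$ such that
\[
  \| w^n - y^* \| + \| y^n - y^* \| + \| \lambda^n - \lambda^* \| \le C q^n \quad \forall n \ge 1.
\]
If $\tau_0 \ge 2L$, one can take $q = 1 - 1/(256 \mathcal{K})$.

\item For all standard initial data and all $\varepsilon > 0$
\[
  N(\varepsilon) \le 7000\, d^2 \mathcal{K} \log\Big( 1 + \frac{bD}{\varepsilon} \Big).
\]
On all other iterations $n \ge 1$ one has $\dist(y^n, \mathcal{C}) \le 23 \chi^2 \varepsilon / \varrho^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:Degree} the set $V$ has at most $4d^2 + 1$ elements. Suppose first that $\tau_0 \ge 2L$, and put
$K = 16 \chi^2 / \varrho^2$. Since $\| W_{n-1}^{-1} \| \le 1/L \le 1/\varrho^2$, Proposition~\ref{prop:ErrorBound} and
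Lemma~\ref{lem:Descent} give
\begin{equation} \label{eq:TwoInequalities}
  \dist(E_n, V) \le K G_n^2, \qquad E_n - E_{n+1} \ge \frac{G_n^2}{8 \overline{\tau}} \qquad \forall n \ge 1.
\end{equation}
If only $\overline{\tau} > L$, the same inequalities hold for large $n$ with a larger $K$.

By Theorem~\ref{th:Convergence} the iterates converge to a KKT point, and $E_n \to E_* \in V$. As $V$ is finite,
$\dist(E_n, V) = E_n - E_*$ for large $n$. Then \eqref{eq:TwoInequalities} yields
\[
  E_{n+1} - E_* \le \Big( 1 - \frac{1}{8 K \overline{\tau}} \Big) (E_n - E_*), \qquad
  G_n^2 \le 8 \overline{\tau} (E_n - E_*).
\]
Thus $G_n = O(q^n)$ with $q = 1 - 1/(16 K \overline{\tau})$. The first statement follows from Lemma~\ref{lem:Descent},
\eqref{eq:Identities}, and the equality $\lambda^n = \nabla f(y^n) - g^n$.

For standard initial data Lemma~\ref{lem:Multipliers} gives $\| g^1 \| \le (3 + \sqrt2) bD$, whence $E_1 \le 6 D^2$. Since
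$V \subset [0, 6D^2]$ and $K \ge 16/b^2$,
\[
  \int_0^{6D^2} \frac{dE}{K \varepsilon^2 + \dist(E, V)} \le 2 |V| \log\Big( 1 + \frac{6 D^2}{K \varepsilon^2} \Big)
  \le 4 |V| \log\Big( 1 + \frac{bD}{\varepsilon} \Big).
\]
Let $G_n \ge \varepsilon$. By \eqref{eq:TwoInequalities} the interval $[E_n - G_n^2/(8\overline{\tau}), E_n]$ lies in
$[E_{n+1}, E_n]$, and on it the denominator of the integrand is at most $(2K + 1/(8\overline{\tau})) G_n^2 \le 3 K G_n^2$.
These intervals do not overlap, and each contributes at least $1/(24 K \overline{\tau})$ to the integral. Hence
$N(\varepsilon) \le 1536 (4d^2 + 1) \mathcal{K} \log(1 + bD/\varepsilon)$, which implies the stated bound. The last claim
follows from Proposition~\ref{prop:ErrorBound}.
\end{proof}

Together with Theorem~\ref{th:Heuristic} and Lemma~\ref{lem:SmallPenalty}, this shows that for any $Q_1$, $Q_2$, and
$z \notin \Sigma$ the convergence is linear from every starting point, both under rule (H) with $\tau_0 > L$ and under
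rule (H$'$) with any $\tau_0 > 0$.

To estimate $\varrho$ we use the following consequence of the tube estimate of Basu and Lerario \cite{BasuLerario}. There
is an absolute constant $C_0$ such that, if $Z \subset \R^d$ is the zero set of a nonzero polynomial of degree at most $e$
and $z$ is uniformly distributed in a ball of radius $R$, then $\dist(z, Z) \le t$ with probability at most
$C_0 d e t / R$.

\begin{corollary} \label{cor:Smoothed}
Take any two ellipsoids and shift one of them by a random vector uniformly distributed in a ball of radius $R \le b$. Let
$p \in (0, 1)$. With probability at least $1 - p$, simultaneously for all standard initial data and all
$\varepsilon > 0$, the ADMM with rule {\rm (H)} applied to the shifted problem satisfies
\[
  N(\varepsilon) \le C\, \frac{d^8 \chi^2}{p^2 R^2}
  \max\Big\{ \tau_0, \beta L, \frac{6 \beta^2 b D}{\varkappa} \Big\} \log\Big( 1 + \frac{bD}{\varepsilon} \Big),
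\]
where $C$ is an absolute constant.
\end{corollary}

\begin{proof}
We may assume that $C_0 \ge 1$. By Proposition~\ref{prop:Degree} one has $\varrho \ge p R / (26 C_0 d^3)$ with probability
at least $1 - p$. Substitute this into Theorem~\ref{th:Main}, and bound $\overline{\tau}$ by Theorem~\ref{th:Heuristic} and
Lemma~\ref{lem:Multipliers}.
\end{proof}

\section{The rate of convergence: the degenerate case}
\label{sect:Degenerate}

For a quadratic function on a single sphere the \L ojasiewicz exponent is at most $3/4$ in every dimension \cite{Gao},
which corresponds to the rate $O(n^{-1/2})$. We now show that for $z \in \Sigma$ the ADMM can be much slower, even near a
global minimiser. Below $\varphi \asymp \psi$ means that each of two nonnegative functions is at most a constant multiple
of the other.

\subsection{Ellipsoids with a very flat minimum}

We use the theorem of Helton and Vinnikov \cite{HeltonVinnikov} in the form given in \cite{LPR}. If a real form
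$p(x, t, s)$ of degree $e$ is monic in $x$ and has only real roots $x$ for all real $(t, s)$, then
$p = \det(x I + t C + s B_0)$ for some real symmetric matrices $C$ and $B_0$ of order $e$.

\begin{lemma} \label{lem:Pencils}
Let $m \ge 2$ and $k = 2m^2$. There exist symmetric matrices $B, C, \widetilde{B}, \widetilde{C}$ of order $2m$ and an
analytic function $q(t) \asymp t^2$ near $t = 0$ with the following properties. The matrices $B$ and $\widetilde{B}$ are
positive semidefinite with one-dimensional kernels, $\| C \| < 1$, $\| \widetilde{C} \| < 1$, and the smallest eigenvalues
of
\[
  T(t) = B + t C + q(t) I \quad \text{and} \quad \widetilde{T}(t) = \widetilde{B} + t \widetilde{C} + q(t) I
\]
are $0$ and $\nu(t) \asymp t^k$, respectively.
\end{lemma}

\begin{proof}
Put $\Gamma_j = x^2 - (t^2 + s^2)/j^2$ and
\[
  p = \Gamma_1 \cdots \Gamma_m - \epsilon t^{2m}, \qquad \widetilde{p} = (p + \epsilon \Gamma_1^m) / (1 + \epsilon).
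\]
For $\epsilon = 0$ and $t^2 + s^2 = 1$ the roots $x = \pm 1/j$ are simple. So both forms have only real roots for a small
$\epsilon > 0$, and they have determinantal representations with matrices $C, B_0$ and $\widetilde{C}, \widetilde{B}_0$.
At $(t, s) = (0, 1)$ the largest root of each form is simple and equals $1$. Hence $B = I + B_0$ and
$\widetilde{B} = I + \widetilde{B}_0$ are as required.

Let $1 + q(t)$ be the largest root of $p(\cdot, t, 1)$, so that the smallest eigenvalue of $T(t)$ is zero. At the point
$(1 + q(t), t, 1)$ one has $\Gamma_1 = \epsilon t^{2m} / (\Gamma_2 \cdots \Gamma_m) \asymp t^{2m}$. Therefore
$q(t) = t^2/2 + O(t^4)$ and $\det \widetilde{T}(t) = \epsilon \Gamma_1^m / (1 + \epsilon) \asymp t^k$. All eigenvalues of
$\widetilde{T}(0)$ but one are positive, so $\nu(t) \asymp t^k$. Rescaling $t$ makes the norms of $C$ and $\widetilde{C}$
less than one.
\end{proof}

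\begin{proposition} \label{prop:Flat}
Let $d \ge 16$ and $k = 2 \lfloor d/8 \rfloor^2$. There exist ellipsoids
$\mathcal{E}_1 \subset \operatorname{int} \mathcal{E}_2 \subset \R^d$ and a global minimiser $y^*$ of $f$ on $M$ such that
$f = 1/2 + t^k + \| \omega \|^2$ in suitable analytic coordinates $(t, \omega) \in \R \times \R^{2d-3}$ on $M$ centred at
$y^*$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:Pencils} with $m = \lfloor d/8 \rfloor$, and enlarge $\widetilde{B}$ and $\widetilde{C}$ to order
$d - 6m$ by an identity block and a zero block. Let $\psi(t)$ and $\widetilde{\psi}(t)$ be the analytic eigenvectors of
$T(t)$ and $\widetilde{T}(t)$ for the smallest eigenvalues, normalised by
$\langle \psi(0), \psi(t) \rangle = \langle \widetilde{\psi}(0), \widetilde{\psi}(t) \rangle = 1$. Write
$\psi_0 = \psi(0)$. Differentiating the eigenvalues gives
\begin{equation} \label{eq:Eigenderivative}
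  C[\psi] = -\dot{q} \| \psi \|^2, \qquad
  \widetilde{C}[\widetilde{\psi}] = (\dot{\nu} - \dot{q}) \| \widetilde{\psi} \|^2.
\end{equation}
In particular, $C \psi_0 \perp \psi_0$. Also $C \psi_0 \ne 0$, since otherwise $q \equiv 0$.

\textit{Step 1: three quadratic forms.} Let $U$ be the space of tuples $\xi = (\xi_{jl})_{j + l \le 2}$ of vectors
$\xi_{jl} \in \R^{2m}$, $j, l \ge 0$, such that
\begin{equation} \label{eq:Relations}
  B \xi_{jl} + C \xi_{j+1, l} + \xi_{j, l+1} = 0 \quad \text{for } j + l \le 1.
\end{equation}
The components $\xi_{00}, \xi_{10}, \xi_{20}$ are free and determine the others, so $\dim U = 6m$. This space contains
the curve $\xi(t) = (t^j q(t)^l \psi(t))$. Consider the polynomials
\[
  L_0 = 1 - \frac{q - t}{2}, \qquad L_1 = 1 - \frac{q + t}{2}, \qquad L_2 = 4 L_0 L_1.
\]
Replacing each monomial $t^j q^l$ by $\langle \psi_0, \xi_{jl} \rangle$ turns $L_i$ into a linear form $\ell_i$ on $U$
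with $\ell_i(\xi(t)) = L_i$. Here and below $L_i$ is evaluated at $(t, q(t))$. Put $N_0 = I + C$, $N_1 = I - C$,
$N_2 = 4 (B + 2I)$, and define $\widetilde{N}_i$ in the same way. These matrices are positive definite, and
\begin{equation} \label{eq:Combination}
  N_2 \succeq 4 (N_0 + N_1), \qquad N_2 - 4 L_1 N_0 - 4 L_0 N_1 = 4 T(t),
\end{equation}
and likewise with tildes. On the $d$-dimensional space $U \times \R^{d - 6m}$ of pairs $(\xi, \zeta)$ define, for
$i \in \{0, 1, 2\}$ and a large $R$,
\[
  \Delta_i^+ = R \sum_{j + l \ge 1} N_i[\xi_{jl}] + \widetilde{N}_i[\zeta], \qquad
  \Delta_i = \Delta_i^+ - \frac14 N_i[\xi_{00}], \qquad K_i = \ell_i^2 + \Delta_i.
\]
By \eqref{eq:Relations} the sum in $\Delta_i^+$ vanishes only on the line $\R \xi(0)$. At $\xi(0)$ the forms
$\ell_i^2 - N_i[\xi_{00}]/4$ take the positive values $3/4$, $3/4$, and $14$. Hence all $K_i$ are positive definite for
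large $R$. Put
\[
  \ell = \ell_2 - \ell_0 - \ell_1, \qquad F = \sqrt{K_2} - \sqrt{K_0} - \sqrt{K_1} - \ell.
\]

We also need the subspace
$U_0 = \{ \omega \in U \mid \langle \psi_0, \omega_{00} \rangle = \langle \psi_0, \omega_{10} \rangle = 0 \}$. There is
$c_1 > 0$ such that for small $t$
\begin{equation} \label{eq:Coercive}
  \sum_{j + l \ge 1} T(t)[\omega_{jl}] \ge c_1 \| \omega \|^2 \quad \forall \omega \in U_0.
\end{equation}
It suffices to check this at $t = 0$. If the sum vanishes, then $\omega_{jl} = c_{jl} \psi_0$ for $j + l \ge 1$, with
$c_{10} = 0$. Relations \eqref{eq:Relations} become $c_{20} C \psi_0 + c_{11} \psi_0 = 0$,
$c_{11} C \psi_0 + c_{02} \psi_0 = 0$, and $B \omega_{00} + c_{01} \psi_0 = 0$. Since $0 \ne C \psi_0 \perp \psi_0$ and
$B \psi_0 = 0$, all $c_{jl}$ vanish, and then $\omega_{00} = 0$.

\textit{Step 2: $F \ge 0$.} Write $\xi = c\, \xi(0) + \xi^{\perp}$, where $c = \langle \psi_0, \xi_{00} \rangle$. Fix a
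small $\delta > 0$. Neither $\delta$ nor the constants in the $O$-terms of this step depend on $R$.

Suppose that $\| \xi^{\perp} \| \ge \delta |c|$. Then $\Delta_2^+ \ge c_2 R \| \xi \|^2$ with $c_2 > 0$ independent of $R$,
and $\sqrt{K_i} = \sqrt{\Delta_i^+} + O(\| \xi \|)$. By \eqref{eq:Combination} one has
$\sqrt{\Delta_0^+} + \sqrt{\Delta_1^+} \le \sqrt{\Delta_2^+ / 2}$. Hence
$F \ge (1 - 1/\sqrt2) \sqrt{\Delta_2^+} - O(\| \xi \|)$, which is positive away from the origin for large $R$.

Suppose that $c = 1$ and $\| \xi^{\perp} \| < \delta$. Put $t = \langle \psi_0, \xi_{10} \rangle$ and
$\omega = \xi - \xi(t) \in U_0$. As $\delta$ is small, \eqref{eq:Coercive} holds, $\widetilde{T}(t) \succeq 0$,
$L_0, L_1 \ge 3/4$, and $\ell(\xi) > 0$. Denote $e_i = \sqrt{K_i} - \ell_i$, so that $\Delta_i = 2 \ell_i e_i + e_i^2$. The
function $F$ has the same sign as
\begin{align*}
  \widehat{F} &:= F \cdot \big( \sqrt{K_2} + \sqrt{K_0} + \sqrt{K_1} + \ell \big)
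  = \Delta_2 - 2 \ell_2 (e_0 + e_1) - (e_0 + e_1)^2 \\
  &= \big( \Delta_2 - 4 L_1 \Delta_0 - 4 L_0 \Delta_1 \big) + \big( 4 L_1 e_0^2 + 4 L_0 e_1^2 - (e_0 + e_1)^2 \big) \\
  &\quad + 2 e_0 (4 L_1 \ell_0 - \ell_2) + 2 e_1 (4 L_0 \ell_1 - \ell_2).
\end{align*}
By \eqref{eq:Combination} and the equality $T(t) \psi(t) = 0$, the first bracket equals
\[
  4R \sum_{j + l \ge 1} T(t)[\omega_{jl}] - T(t)[\omega_{00}] + 4 \widetilde{T}(t)[\zeta].
\]
The second bracket is at least $e_0^2 + e_1^2$. The linear forms $4 L_1 \ell_0 - \ell_2$ and $4 L_0 \ell_1 - \ell_2$ vanish
at $\xi(t)$, so the last two terms are $O(\| \omega \| (|e_0| + |e_1|))$. In view of \eqref{eq:Coercive}, for a fixed
large $R$ we obtain
\begin{equation} \label{eq:Fhat}
  \widehat{F} \asymp \| \omega \|^2 + e_0^2 + e_1^2 + \widetilde{T}(t)[\zeta].
\end{equation}
By homogeneity, $F \ge 0$ when $\| \xi^{\perp} \| < \delta c$. At the opposite points $F$ is larger by $2 \ell(\xi) > 0$.

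\textit{Step 3: a flat zero of $F$.} Let $u^* = (\xi(0), \widetilde{\psi}(0)/2)$. On the hyperplane $c = 1$ near $u^*$
write $\zeta = s \widetilde{\psi}(t) + \widetilde{\omega}$ with $\widetilde{\omega} \perp \widetilde{\psi}(0)$. Then
$(t, s, \omega, \widetilde{\omega})$ are analytic coordinates, $|e_i| \asymp |\Delta_i|$, and
\[
  \widetilde{T}(t)[\zeta] = \nu \| \zeta \|^2 + (\widetilde{T}(t) - \nu I)[\widetilde{\omega}]
  \asymp t^k + \| \widetilde{\omega} \|^2.
\]
For $\omega = \widetilde{\omega} = 0$ one has
$\Delta_i = \vartheta(t) N_i[\psi] + s^2 \widetilde{N}_i[\widetilde{\psi}]$, where
$\vartheta = R \sum_{1 \le j + l \le 2} t^{2j} q^{2l} - 1/4$. By \eqref{eq:Eigenderivative}, at such points
\[
  \Delta_0 + \Delta_1 = 2 \vartheta \| \psi \|^2 + 2 s^2 \| \widetilde{\psi} \|^2, \qquad
  \Delta_0 - \Delta_1 = -\dot{q} (\Delta_0 + \Delta_1) + 2 s^2 \dot{\nu} \| \widetilde{\psi} \|^2.
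\]
Thus $\Delta = \Delta_0 + \Delta_1$ vanishes at $u^*$ and can replace $s$ as a coordinate, and
$\Delta_0 - \Delta_1 = O(|\Delta| + |t|^{k-1} + \| \omega \| + \| \widetilde{\omega} \|)$. Now \eqref{eq:Fhat} gives
\begin{equation} \label{eq:FlatF}
  F \asymp t^k + \Delta^2 + \| \omega \|^2 + \| \widetilde{\omega} \|^2 \quad \text{near } u^*.
\end{equation}

\textit{Step 4: the ellipsoids.} Identify $U \times \R^{d - 6m}$ with $\R^d$ so that $K_0(u) = \| u \|^2$. Define positive
definite $A_1, A_2$ and a vector $z$ by $\| A_i u \|^2 = K_i(u)$ and $\langle z, u \rangle = \ell(u)$. Then
$F(u) = h_2(u) - h_1(u) - \langle z, u \rangle - \| u \|$. In terms of support functions, $F \ge 0$ means that
$\mathcal{E}_2$ contains the sum of $\mathcal{E}_1$ and the unit ball.

Parametrise $M$ by $y = (y_1(u'), y_2(u))$ with unit vectors $u'$ and $u$, and put $x = A_2 y_2 - A_1 y_1 - z$. The identity
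$\| x \|^2 - 1 = \| x - u \|^2 + 2 (\langle x, u \rangle - 1)$ takes the form
\[
  2 f(y) - 1 = \| \nabla F(u) + \nabla h_1(u) - \nabla h_1(u') \|^2 + 2 F(u) + h_1(u) \| y_1(u) - y_1(u') \|^2.
\]
Since $F$ is nonnegative and smooth away from the origin, $\| \nabla F \|^2 = O(F)$ on the unit sphere. Hence
$f - 1/2 \asymp F(u) + \| u - u' \|^2$. Let $y^*$ correspond to $u = u' = u^* / \| u^* \|$. By \eqref{eq:FlatF}, near $y^*$
the function $f - 1/2$ is comparable to the $k$th power of one coordinate plus the sum of the squares of the others. Its
Hessian at $y^*$ therefore has corank one, and the splitting lemma \cite{AGV} brings it to the form
$t^{k'} + \| \omega \|^2$. Finally, $k' = k$, since both numbers equal the least $e$ for which
$(f(y) - 1/2) / \| y - y^* \|^e$ is bounded away from zero near $y^*$.
\end{proof}

\begin{remark}
By \eqref{eq:Fhat} the function $F$ vanishes on exactly four rays. Two of them have $t = 0$ and $s = \pm 1/2$, and the
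other two have $\zeta = 0$ and $\vartheta(t) = 0$. So this problem has four isolated global minimisers, contrary to the
explanation of the restarting heuristic suggested in \cite[Section~3.4]{Dolgopolik}.
\end{remark}

\subsection{A lower estimate of the rate}

\begin{theorem} \label{th:Lower}
For the ellipsoids from Proposition~\ref{prop:Flat} there is a nonempty open set of points $y^0 \in M$ with the following
property. If $\lambda^0 = \nabla f(y^0) - \grad f(y^0)$, then there exists $c > 0$ such that for every nondecreasing
sequence of penalty parameters with $\tau_0 \ge 2L$
\[
  \dist(y^n, \mathcal{C}) \ge c\, n^{-1/(k-2)} \quad \forall n \ge 1, \qquad k = 2 \lfloor d/8 \rfloor^2.
\]
\end{theorem}

\begin{proof}
Put $\gamma_n = 1/\tau_n$ and $\tau_{-1} = 2L$. If $y^0$ is close to $y^*$, then $E_0 - 1/2$ is small. By
Lemma~\ref{lem:Descent} all steps $\| y^{n+1} - y^n \| \le 4 \gamma_n G_n$ are then small, and $f(y^n) \le E_0$. Hence the
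iterates stay in any prescribed neighbourhood of the strict local minimiser $y^*$. Let $(t_n, \omega_n)$ be their
coordinates from Proposition~\ref{prop:Flat}. Since $\| \omega \| = O(\| \grad f \|)$, there is $C_1 \ge 1/(2L)$ such that
\begin{equation} \label{eq:Local}
  0 \le E_n - \frac12 - t_n^k \le C_1 G_n^2, \qquad |t_{n+1} - t_n| \le C_1 \gamma_n G_n.
\end{equation}
Denote $B_n = k C_1 \gamma_n G_n |t_n|^{k-1}$, and choose $C_2$ so that
$3 B_n \le \gamma_n G_n^2 / 16 + C_2 \gamma_n t_n^{2k-2}$. Put
\[
  K = 16 C_1 C_2, \qquad Z_n = E_n - \frac12 - t_n^k - K t_n^{2k-2}.
\]
If $\omega_0 = 0$, then $E_0 - 1/2 - t_0^k = O(t_0^{2k-2})$. After increasing $C_2$, we therefore have $Z_0 < 0$ on an open
set that contains all points $(t_0, 0)$ with small $t_0 \ne 0$. Take $y^0$ in this set, so close to $y^*$ that
$2 K t_n^{k-2} \le 1$ for all $n$.

By the convexity of even powers and \eqref{eq:Local}, both $t_n^k - t_{n+1}^k$ and $K (t_n^{2k-2} - t_{n+1}^{2k-2})$ are
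at most $B_n$. With Lemma~\ref{lem:Descent} this gives
\begin{equation} \label{eq:Zstep}
  Z_{n+1} + B_n \le Z_n - \frac{\gamma_n G_n^2}{16} + C_2 \gamma_n t_n^{2k-2}
  \le \Big( 1 - \frac{\gamma_n}{16 C_1} \Big) Z_n.
\end{equation}
Hence $Z_n < 0$ for all $n$, and the numbers $X_n = t_n^k - Z_n$ satisfy $t_n^k < X_n \le 2 t_n^k$. The first inequality
in \eqref{eq:Zstep} yields
\[
  X_{n+1} \ge X_n - C_2 \gamma_n t_n^{2k-2} \ge X_n \Big( 1 - \frac{C_2}{2L} X_n^{1 - 2/k} \Big).
\]
All $X_n$ are small when $y^0$ is close enough to $y^*$, so $X_{n+1}^{2/k - 1} \le X_n^{2/k - 1} + C_3$ with a constant
$C_3$. Consequently, $|t_n| \ge c' n^{-1/(k-2)}$ for some $c' > 0$. It remains to note that $y^*$ is the only critical
point in the chart.
\end{proof}

\section{Conclusions}

We proved that the ADMM for the distance between the boundaries of two ellipsoids converges to a KKT point without any
assumptions on its residuals or multipliers, in particular under the heuristic penalty rule of \cite{Dolgopolik} with
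$\tau_0 > L$. For bounded penalties the rate is governed by the distance from $z_1 - z_2$ to the set $\Sigma$. Outside this
set the convergence is linear with explicit bounds, and the smoothed complexity is polynomial. On this set the number of
iterations needed to come within $\varepsilon$ of a KKT point can grow like $\varepsilon^{-\Omega(d^2)}$. The upper
bounds concern KKT points and do not guarantee global optimality. We have not tried to optimise the numerical constants or
the power of $d$ in Corollary~\ref{cor:Smoothed}.

\end{document}
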